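# Separating Structural Balance from Latent Geometry of Arbitrary Dimension in Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An excess of balanced triads in a signed network has two competing explanations: the edges may react to one another, or they may be independent given latent node positions. This paper determines when a single dense network separates the two, with no restriction on the latent dimension. We add a triadic interaction of any fixed strength to the signed network embedding model and estimate its coefficients by a spectral statistic of non-backtracking type. The minimax rate is of exact order $\min(1,\Gamma/\log^2 n)$, where $\Gamma$ is a dimension-free measure of the size of the embedding. For logistic embeddings, consistent estimation is possible if and only if the radius is $o(\log n)$. For weak interactions the optimal rate is attained in polynomial time, and the boundary for detecting balance against pure homophily is of exact order $\log^{-4}n$. The results also cover triadic closure in unsigned networks.

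**Keywords:** Balance theory, exponential random graph model, homophily, minimax rate, network embedding, signed network

## 1 Introduction

Latent space models explain a network by giving each node a position and drawing the edges independently (Hoff et al., 2002). Exponential random graph models explain it by letting the edges interact (Frank and Strauss, 1986). Both produce clustering, but they disagree about what happens when one edge changes. In the first model nothing else moves, whereas in the second the neighboring edges respond.

This distinction is central for signed networks. Balance theory holds that a triad with an odd number of negative edges is under strain (Heider, 1946; Cartwright and Harary, 1956). Its weak form says this only of the triad with one negative edge (Davis, 1967). These are statements about interaction, and they are often modeled by an energy on triads (Marvel et al., 2009). Zhang and Wang (2022), whose model is our starting point, represent balance without interaction, through a Euclidean embedding and a second embedding for anomalies. Pham et al. (2022) show that homophily alone can reproduce empirical triad statistics. It is therefore unclear whether balance as a mechanism can be verified from a network, since one can always propose a richer latent space.

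Existing methods restrict the competing explanation. Feng et al. (2022) and Gallo et al. (2024) test for balance against specific null models, and conclusions are known to depend on the null model chosen (Vaccario et al., 2026). For unsigned networks, Graham (2016) uses repeated observations, Peixoto (2022) fits a block model with triadic closure, and Gao et al. (2026) identify strategic effects under additive node heterogeneity. High-dimensional geometry has been tested against the Erdős–Rényi model (Bubeck et al., 2016; Mao et al., 2026). Those tests count signed triangles, which respond to both mechanisms. To our knowledge, no published method consistently estimates a triadic interaction when the latent dimension is unrestricted.

There are two obstacles. First, dense exponential random graphs have the same graph limits as mixtures of models with independent edges (Chatterjee and Diaconis, 2013). Second, a bounded embedding can hide order $\sqrt n$ eigenvalues inside the noise spectrum. Together they contribute as much to the centered triangle count as the interaction does.

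This paper makes three contributions.

1. We prove a trace formula that splits a smooth spectral statistic into a geometric term and an interaction term. It holds at every fixed interaction strength and needs no mixing assumption.
2. We use it to estimate all four triad coefficients, uniformly over all dimensions. Strong balance, weak balance and latent geometry can thus be told apart from one network.
3. We construct embeddings that imitate an interaction in total variation. This gives matching lower bounds, and shows that the size of the embedding, rather than its dimension, determines whether separation is possible.

Several ingredients have precedents. Our matrix is a weighted form of the Ihara–Bass matrix (Bass, 1992; Krzakala et al., 2013), and Banerjee and Ma (2017) relate cycle counts to spectral statistics. We adapt the resolvent expansion of Khorunzhy et al. (1996), the exchangeable pair argument of Chatterjee (2007), and the minimum distance method of Yatracos (1985). Logarithmic gains from approximation and moment matching go back to Lepski et al. (1999) and Cai and Low (2011). Representing an interaction by many Gaussian fields is in the spirit of Lüscher (1994).

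Section 2 gives the model and the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the operator (or Euclidean), Frobenius, nuclear and maximum norms. The largest row norm is $\|\cdot\|_{2\to\infty}$, and $\circ$ is the entrywise product. Arrays indexed by pairs of distinct nodes are symmetric matrices with zero diagonal. The factorization norm is
$$\gamma(X)=\min\{\|X_1\|_{2\to\infty}\|X_2\|_{2\to\infty}:X=X_1X_2^\top\}.$$
It is computable by semidefinite programming and has the standard properties (see Lee et al., 2008)
$$\|X\|_{\max}\le\gamma(X)\le\|X\|_{2\to\infty},\qquad \|X\|_*\le n\gamma(X),$$
$$\gamma(X\circ X')\le\gamma(X)\gamma(X'),\qquad \|X\circ X'\|\le\gamma(X)\|X'\|.$$
Deleting the diagonal at most doubles $\gamma$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the constant $b$ below. "With high probability" means with probability tending to one, uniformly over the stated class.

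## 2 Signed Network Embedding with Triadic Interaction

### 2.1 Embedding Model

Let $Y=(y_{ij})$ be an undirected network on $n$ nodes with edge values in $\mathcal T=\{-1,0,1\}$. We also allow complete signed networks, $\mathcal T=\{-1,1\}$, and unsigned networks, $\mathcal T=\{0,1\}$. The model is
$$\Pr(Y)\propto\prod_{i<j}p_{ij}(y_{ij})\exp\Big\{\frac1n\sum_{i<j<k}U(y_{ij},y_{jk},y_{ki})\Big\},\tag{1}$$
where each $p_{ij}$ is an unknown distribution on $\mathcal T$ and $U$ is an unknown symmetric function. The factor $1/n$ is the usual dense scaling, under which the interaction changes conditional log-odds by a bounded amount.

The leading example has $p_{ij}$ determined by
$$m_{ij}=-\|\beta_i-\beta_j\|^2+\alpha_i^\top J\alpha_j,\qquad \|\beta_i\|\le C,\quad\|\alpha_i\|\le C,\tag{2}$$
where $J$ is diagonal with entries $\pm1$. We call $C$ the radius. The dimensions of $\beta_i$ and $\alpha_i$ are arbitrary, and the matrix defined by (2) has $\gamma\le5C^2$.

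The model of Zhang and Wang (2022) has $U=0$, $J=I$ and $\Pr(y_{ij}\ge a)=f(d_a+m_{ij})$ for $a\in\{0,1\}$. We also consider the *logistic embedding*
$$p_{ij}(a)\propto\exp\{\varphi_0(a)(d+m_{ij})/2\},\tag{3}$$
where $\varphi_0(a)=a$ for signed networks and $\varphi_0(a)=2a-1$ for unsigned ones. With two edge values, (3) is their logit link with $d_0=d_1$ or $d_0=\infty$.

Let $\iota_a\in\mathbb R^{\mathcal T}$ be the indicator vector of $a$, and extend $U$ to a trilinear form $U[\cdot,\cdot,\cdot]$. Fix a reference value $a_0\in\mathcal T$. Our target is the symmetric array $\Theta$ with entries
$$\theta_{a_1a_2a_3}=U[\iota_{a_1}-\iota_{a_0},\iota_{a_2}-\iota_{a_0},\iota_{a_3}-\iota_{a_0}],\qquad a_1,a_2,a_3\ne a_0.$$
If $a_0=0$ and $U$ vanishes on triples with a missing edge, these are the coefficients of the four signed triads. Strong balance corresponds to $U=\theta\varphi_0^{\otimes3}$ with $\theta>0$, while weak balance penalizes only the triad $(1,1,-1)$.

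Put $\mathbf y_{ij}=\iota_{y_{ij}}$ and $\mathbf y_{ii}=0$. The law of $y_{ij}$ given all other edges is
$$\pi_{ij}(a)\propto p_{ij}(a)e^{F_{ij}(a)},\qquad F_{ij}(a)=\frac1n\sum_kU[\iota_a,\mathbf y_{ik},\mathbf y_{jk}].\tag{4}$$
The formula for $F(a)$, used also on the diagonal, is a factorization. It shows that $\gamma(F(a))\le2\|U\|_{\max}$.

### 2.2 Estimation Formulation

Given scores $\phi_{ij}=\phi_{ji}\in[-1,1]^{\mathcal T}$, define
$$X_{ij}=\frac{\phi_{ij}(y_{ij})}{\sqrt n},\qquad Q_{ij}=\frac{\pi_{ij}^\top\phi_{ij}}{\sqrt n},\qquad v_{ij}(a)=\pi_{ij}(a)\{\phi_{ij}(a)-\pi_{ij}^\top\phi_{ij}\}.$$
The conditional variance of the score is $\sigma_{ij}^2=v_{ij}^\top\phi_{ij}\in[0,1]$. Let $D$ be diagonal with $D_{ii}=n^{-1}\sum_j\sigma_{ij}^2$. Define
$$\tau(\Theta,v)=\frac1{n^3}\sum_{i,j,k}\ \sum_{a_1,a_2,a_3\neq a_0}\theta_{a_1a_2a_3}v_{ij}(a_1)v_{jk}(a_2)v_{ki}(a_3).$$
Since each $v_{ij}$ sums to zero, this equals $n^{-3}\sum_{i,j,k}U[v_{ij},v_{jk},v_{ki}]$.

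For an estimate $\widehat D$ of $D$ and an entire function $g$, our statistic is
$$\widehat\tau_g=\frac1{\sqrt n}\operatorname{tr}g(N),\qquad N=\begin{pmatrix}X&-\widehat D\\ I&0\end{pmatrix}.\tag{5}$$
The choice $g(z)=z^3$ gives the signed triangle count. We use two functions that agree with $z^3$ to third order at zero:
$$g_t(z)=\frac{2z(1-\cos tz)}{t^2}e^{-z^2},\qquad g_t^+(z)=z^3(1+t^2z)\Big(\frac{\sin t\sqrt z}{t\sqrt z}\Big)^6e^{-tz^2}.$$
Write $|||g|||=\sup_{|\operatorname{Im}z|\le3}(1+|z|)^2|g(z)|$. For $t\ge1$, both functions satisfy $|||g|||\le e^{c_0t}$ with an absolute constant $c_0$. We take $t=(\log n)/(16c_0)$, so that $|||g|||\le n^{1/16}$ for large $n$.

The estimator uses a constant $b\ge4$, a number $\Gamma\geq4$, and a function $\ell$, which is either $\ell(x)=x$ or $\ell(x)=\log x$. If $\Gamma>\log^2n$, set $\widehat\Theta=0$. Otherwise proceed in three steps.

*Step 1: pilot estimate.* Put $b'=be^{4b}$. Let $\mathcal C$ be the compact set of arrays of distributions $P_{ij}$ whose odds $o_{ij}(a)=P_{ij}(a)/P_{ij}(a_0)$ lie in $[1/b',b']$ and satisfy $\gamma(\ell(o(a)))\le b'\Gamma$. Here $\ell$ acts entrywise. For each dyadic $\epsilon\in[1/n,1]$, fix a smallest $\epsilon$-net $\mathcal C_\epsilon$ of $\mathcal C$ in the maximum norm. Let $\mathcal A_\epsilon$ consist of the sets of pairs
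$$\{e:P_e(a)-P'_e(a)>3\epsilon\},\qquad P,P'\in\mathcal C_\epsilon,\ a\in\mathcal T.$$
Put each pair in a training set $\Omega$ independently with probability $n^{-1/5}$. Let $\widehat\pi$ minimize, over $P\in\mathcal C$,
$$\max_\epsilon\max_{A\in\mathcal A_\epsilon}\frac{\epsilon}{\sqrt{|A\cap\Omega|\vee1}}\Big\|\sum_{e\in A\cap\Omega}(\mathbf y_e-P_e)\Big\|.\tag{6}$$

*Step 2: scores.* Let $\widehat o$ be the odds of $\widehat\pi$, and put $\kappa=1/(6b'^3)$. For $\varphi\in[-1,1]^{\mathcal T}$ with $\varphi(a_0)=0$ and for $e\notin\Omega$, set
$$\widehat v_e(a)=\kappa\,\varphi(a)\,\widehat o_e(a)\,\ell'(\widehat o_e(a))\quad(a\ne a_0),\qquad \widehat v_e(a_0)=-\sum_{a\ne a_0}\widehat v_e(a).$$
Set $\widehat v_e=0$ on $\Omega$. Use the scores $\phi_e(a)=\widehat v_e(a)/\widehat\pi_e(a)$ and $\widehat D_{ii}=\sum_jX_{ij}^2$.

*Step 3: estimating equations.* Fix four pairwise non-proportional vectors $\varphi$, or one nonzero vector if $|\mathcal T|=2$. Let $\widehat\Theta$ solve the linear equations
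$$\tau(\widehat\Theta,\widehat v)=\widehat\tau_{g_t},\tag{7}$$
one for each $\varphi$. Set $\widehat\Theta=0$ if the system is singular.

### 2.3 Computation

Step 1 is an exhaustive search. For weak interactions it can be replaced by a semidefinite program, and no sample splitting is needed. For each $a$, let $\widehat\pi(a)$ minimize
$$\big\|(1\{y_{ij}=a\})_{i\neq j}-P\big\|+\sqrt n\,\gamma(P)\tag{8}$$
over symmetric $P$ with zero diagonal. Additive accuracy one suffices. Take $\Omega=\emptyset$, $\phi_{ij}=\varphi$, and
$$\widehat Q_{ij}=\frac{\widehat\pi_{ij}^\top\varphi}{\sqrt n},\quad \widehat D_{ii}=\Big[\sum_j(X_{ij}^2-\widehat Q_{ij}^2)\Big]_+,\quad \widehat v_{ij}(a)=\widehat\pi_{ij}(a)\{\varphi(a)-\widehat\pi_{ij}^\top\varphi\}.$$
Then solve (7). This version runs in polynomial time and uses neither the link, the radius nor the dimension.

## 3 Theory

Fix $b\ge4$, and let $\Gamma=\Gamma_n\ge4$ be arbitrary. We consider the following conditions, required for all $i\ne j$ and $a\in\mathcal T$.

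**Condition A1.** $p_{ij}(a)\ge1/b$, $\|U\|_{\max}\le b$, and the matrix with entries $\ell(p_{ij}(a)/p_{ij}(a_0))$ has $\gamma\le\Gamma$.

**Condition A2.** $p_{ij}(a)\ge1/b$, $\|U\|_{\max}\le1/(20b)$, and the matrix with entries $p_{ij}(a)$ has $\gamma\le b$.

**Condition A3.** The matrix with entries $p_{ij}^\top\varphi_0$ has at most one eigenvalue below $-n^{1/3}$.

Condition A1 involves no dimension, orthogonality or eigenvalue gap. With $\ell=\log$, it covers logistic embeddings with $\Gamma\asymp1+C^2$. With $\ell(x)=x$, it covers the three-valued logit model of Zhang and Wang (2022), whose odds are
$$\frac{p_{ij}(1)}{p_{ij}(0)}=\frac{e^{d_1}(1+e^{d_0+m_{ij}})}{e^{d_0}-e^{d_1}},\qquad\frac{p_{ij}(-1)}{p_{ij}(0)}=\frac{e^{-m_{ij}}+e^{d_1}}{e^{d_0}-e^{d_1}}.$$
These are entire functions of $m_{ij}$. As $\gamma$ is submultiplicative, $\Gamma$ is bounded for every fixed radius and fixed intercepts.

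For the same reason, Condition A2 covers the probit link at every fixed radius, provided that the interaction is weak. Condition A3 expresses homophily. It holds when $p_{ij}^\top\varphi_0$ is a bounded positive semidefinite kernel minus a constant, for example with a mixture of Gaussian kernels.

Lemma 1 is the trace formula behind all the upper bounds. Let $\lambda_j$ be the eigenvalues of $Q$, and put $r(Q)=\sum_j\min(\lambda_j^2,|\lambda_j|)$.

**Lemma 1.** *Suppose (1) holds with $\|U\|_{\max}\le b$. Let $\Omega$ be independent of $Y$. Let the scores vanish on $\Omega$ and depend only on $\Omega$ and $(y_e)_{e\in\Omega}$. Let $\widehat D$ be any random diagonal matrix with entries in $[0,1]$, and put*
$$\mathcal E=\{r(Q)\le n^{0.51},\ \|\widehat D-D\|_F\le n^{0.11}\}.$$
*Then every entire $g$ with $g(z)=z^3+O(z^4)$ at zero satisfies*
$$\mathbb E\Big[1_{\mathcal E}\,\Big|\widehat\tau_g-\tau(\Theta,v)-\frac1{\sqrt n}\sum_jg(\lambda_j)\Big|\Big]\lesssim n^{-1/8}|||g|||.$$

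The geometry enters through the values of $g$ on the real line, and the interaction enters through its third derivative at zero. An oscillating $g$ makes the former small while keeping the latter fixed. This leads to the main result.

**Theorem 1.** *Let $r_n=\min(1,\Gamma/\log^2n)$. There are constants $c_1,c_2>0$, depending only on $b$, such that the estimator of Section 2.2 satisfies*
$$\sup\Pr(\|\widehat\Theta-\Theta\|_{\max}>c_1r_n)\to0,$$
*whereas*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\Theta}\ \sup\Pr(\|\widetilde\Theta-\Theta\|_{\max}>c_2r_n)\ge\frac12.$$
*The suprema are over all models satisfying Condition A1, and the infimum is over all estimators. In particular, uniformly consistent estimation is possible if and only if $\Gamma=o(\log^2n)$.*

**Corollary 1.** *Consider logistic embeddings of radius $C\ge1$ and arbitrary dimension, with $|d|\le b$, $p_{ij}(a)\ge1/b$ and $\|U\|_{\max}\le b$. The minimax rate for $\Theta$, in the sense of Theorem 1, is $\min(1,C^2/\log^2n)$.*

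We next turn to the polynomial-time procedure.

**Theorem 2.** *Both conclusions of Theorem 1 hold over the models satisfying Condition A2, with $r_n=\log^{-2}n$ and the estimator of Section 2.3.*

If the competing explanation is homophily, much weaker balance can be detected. Let $U=\theta\varphi_0^{\otimes3}$, assume Condition A2, and consider
$$H_0:\ \theta=0\text{ and Condition A3 holds},\qquad H_1:\ \theta\ge\theta_n.$$
The risk of a test is the sum of its two worst-case error probabilities.

**Theorem 3.** *There are constants $c,c_1,c_2>0$, depending only on $b$, with the following properties. Compute (5) as in Section 2.3 with $\varphi=\varphi_0$. If $\theta_n\ge c_1\log^{-4}n$, the test that rejects when $\widehat\tau_{g_t^+}>c\log^{-4}n$ has risk tending to zero. If $\theta_n\le c_2\log^{-4}n$, every test has risk at least $1-o(1)$.*

All the lower bounds come from one construction.

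**Theorem 4.** *There is an absolute constant $c_3$ with the following property. Let $\nu\in\{2,4\}$, $0<\theta_n\le1/2$ and $C_n^2=c_3\theta_n\log^\nu n+n^{-1/3}$. There are two priors on logistic embeddings of radius $C_n$ such that the law of $Y$ under the first prior with $U=0$, and its law under the second prior with $U=\theta_n\varphi_0^{\otimes3}$, have total variation distance tending to zero. For $\nu=2$ the intercept is $d=0$. For $\nu=4$ the embeddings have $\alpha_i=0$ and $d=2C_n^2$.*

Thus even a pure distance model, with no anomaly term, can conceal an interaction of constant strength once its radius is of order $\log^2n$.

## 4 Discussion

One dense network distinguishes triadic balance from bounded latent geometry in every dimension. The optimal accuracy is only logarithmic, so any procedure with a polynomial rate must rely on further assumptions about the latent space.

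Some questions remain open. We do not know whether the rate of Theorem 1 is attainable in polynomial time throughout Condition A1. For three edge values, our lower bounds use the link (3), so the cumulative logit subclass might admit a faster rate. For logistic embeddings of fixed radius with $\alpha_i=0$, we only place the rate between $\log^{-4}n$ and $\log^{-2}n$. Finally, the results are asymptotic and concern dense networks, and we have not studied finite-sample performance.

## Appendix

### A. Conditional Residuals

Write $e\sim f$ if two pairs share exactly one node. Let $\mathsf E_e$ be the conditional expectation given all edges except $e$, and put $\mathsf P_e=1-\mathsf E_e$. Let $\partial_e^a\psi$ be the change in $\psi(Y)$ when $y_e$ is reset to $a$, and put $\rho_e=\mathbf y_e-\pi_e$. By (4), $\partial_e^a\pi_f=O(1/n)$ if $f\sim e$, and $\partial_e^a\pi_f=0$ otherwise, including for $f=e$.

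**Lemma 2.** *The following hold with constants depending only on a bound for $\|U\|_{\max}$. They also hold conditionally on any fixed set of edges, with $e,f$ ranging over the remaining pairs.*

*(a) For fixed vectors $h_e$, we have $\mathbb E\exp(\sum_eh_e^\top\rho_e)\le\exp(c\sum_e\|h_e\|^2)$. For fixed $\varphi\in[-1,1]^{\mathcal T}$, the matrix $(\varphi^\top\rho_{ij})$ has norm $O(\sqrt n)$ with probability at least $1-e^{-n}$.*

*(b) For complex functions $\psi_e$ of $Y$,*
$$\mathbb E\Big|\sum_e\mathsf P_e\psi_e\Big|^2\lesssim\mathbb E\sum_e|\psi_e|^2+\mathbb E\sum_{e\ne f}\sum_a|\partial_f^a\psi_e|^2.$$

**Proof.** (a) Let $Z=\sum_eh_e^\top\rho_e$ and $M(s)=\mathbb Ee^{sZ}$. Let $y_e'$ be a conditional resample of $y_e$, and let $Z_e$ be the resulting value of $Z$. By exchangeability,
$$M'(s)=\tfrac12\sum_e\mathbb E\big[\{h_e(y_e)-h_e(y_e')\}(e^{sZ}-e^{sZ_e})\big].$$
We have $|Z-Z_e|\lesssim\|h_e\|+n^{-1}\sum_{f\sim e}\|h_f\|$, and each pair has fewer than $2n$ neighbors. The inequality $|e^x-e^{x'}|\le|x-x'|(e^x+e^{x'})/2$ therefore gives $|M'(s)|\lesssim|s|M(s)\sum_e\|h_e\|^2$. Integrating proves the first claim. The second follows by applying the first to the quadratic forms on a $1/4$-net of the sphere of size $9^n$.

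(b) The $\mathsf P_e$ are orthogonal projections in $L^2$. Disjoint pairs are conditionally independent given the rest, so their projections commute. If $e\sim f$, the conditional law of $(y_e,y_f)$ has density $1+O(1/n)$ with respect to a product law. The kernels of $\mathsf E_e\mathsf E_f$ and $\mathsf E_f\mathsf E_e$ are then both $1+O(1/n)$ times that conditional law. Hence the commutator of $\mathsf P_e$ and $\mathsf P_f$ has norm $c_{ef}\lesssim n^{-1}1\{e\sim f\}$.

Put $\chi_e=\mathsf P_e\psi_e$. For $e\ne f$,
$$|\langle\chi_e,\chi_f\rangle|=|\langle\mathsf P_f\mathsf P_e\chi_e,\chi_f\rangle|\le\|\mathsf P_f\chi_e\|_{2}\|\mathsf P_e\chi_f\|_{2}+c_{ef}\|\psi_e\|_{2}\|\psi_f\|_{2}.$$
Also $\|\mathsf P_f\chi_e\|_2\le\|\mathsf P_f\psi_e\|_2+c_{ef}\|\psi_e\|_2$ and $|\mathsf P_f\psi_e|^2\le\sum_a|\partial_f^a\psi_e|^2$. Summing over $e,f$ proves (b), since $\sum_fc_{ef}\lesssim1$.

Conditioning on some edges does not change (4) for the others, so both proofs apply conditionally. ∎

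### B. Proof of Lemma 1

Condition on $\Omega$ and its edges, so that the scores are fixed. For $e\in\Omega$, redefine $\pi_e=\mathbf y_e$. This changes none of $Q$, $D$ and $v$. Only pairs outside $\Omega$ are varied below.

For $|\operatorname{Im}z|=2$, put
$$W=X-Q,\qquad G=(z-X+D/z)^{-1},\qquad H=(z-Q)^{-1},\qquad u_i=G_{ii}-1/z.$$
Let $S$ be diagonal with $S_{ii}=n^{-1}\sum_j\sigma_{ij}^2u_j$. Both resolvents are symmetric. Since $|\operatorname{Im}(z+D_{ii}/z)|\ge3/2$, with a common sign, we have $\|G\|\le2/3$. Also $\|H\|\le1/2$. All estimates below are uniform in $z$.

*Step 1: changing one edge.* Write $\partial=\partial_{ij}^a$ and $E_{ij}=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$. Then $\partial X=\delta E_{ij}$ with $\delta=\{\phi_{ij}(a)-\phi_{ij}(y_{ij})\}/\sqrt n$. The matrix $\partial Q$ is supported on rows and columns $i,j$, vanishes on $\{i,j\}^2$, and has entries $O(n^{-3/2})$. The entry $\partial D_{kk}$ is $O(n^{-1})$ for $k\in\{i,j\}$ and $O(n^{-2})$ otherwise. Thus
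$$\|\partial G\|_F\lesssim n^{-1/2},\qquad\|\partial Q\|_F+\|\partial H\|_F\lesssim n^{-1}.$$
The resolvent expansion gives, in operator norm,
$$\partial G=\delta GE_{ij}G+GRG+O(n^{-3/2}),\tag{9}$$
where $R=\delta^2E_{ij}GE_{ij}-z^{-1}\sum_{k\in\{i,j\}}\partial D_{kk}\mathbf e_k\mathbf e_k^\top$. The matrix $R$ is supported on $\{i,j\}^2$, its entries are $O(1/n)$, and $R_{ji}=\delta^2G_{ij}$.

*Step 2: a resolvent equation.* Call a matrix function $\Lambda(Y)$ admissible if $\|\Lambda\|\lesssim1$ and $\|\partial\Lambda\|_F\lesssim n^{-3/2}$ for all configurations and all single-edge changes. Put $V=G\Lambda H$. The identity $G-H=H(W-D/z)G$ gives
$$\operatorname{tr}\{\Lambda(G-H)\}=\sum_{i\ne j}W_{ij}V_{ji}-z^{-1}\operatorname{tr}(DV).$$
Let $\Xi(\Lambda)=\sum_{i\ne j}\mathsf P_{ij}(W_{ij}V_{ji})$. We have $\|V\|_F\lesssim\sqrt n$, $\|\partial V\|_F\lesssim n^{-1/2}$ and $|W_e|\lesssim n^{-1/2}$. For $f\ne e$, also $|\partial_f^aW_e|\lesssim n^{-3/2}1\{e\sim f\}$. Lemma 2(b) yields $\mathbb E|\Xi(\Lambda)|^2\lesssim1$.

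Since $v_{ij}$ sums to zero,
$$\mathsf E_{ij}(W_{ij}V_{ji})=n^{-1/2}\sum_av_{ij}(a)\,\partial_{ij}^aV_{ji}.$$
By Step 1, $\partial V=(\partial G)\Lambda H+V(\partial Q)H+O(n^{-3/2})$. Every term of $(GRV)_{ji}$ contains a factor $G_{ij}$ or $V_{ji}$, so (9) gives
$$\partial V_{ji}=\delta(G_{jj}V_{ii}+G_{ji}V_{ji})+\{V(\partial Q)H\}_{ji}+O\Big(\frac{|G_{ij}|+|V_{ji}|}n+n^{-3/2}\Big).$$
Now use $n^{-1/2}\sum_av_{ij}(a)\delta=\sigma_{ij}^2/n$, together with $\sum_{i,j}|G_{ji}V_{ji}|\lesssim n$ and $\sum_{i,j}(|G_{ij}|+|V_{ji}|)\lesssim n^{3/2}$. We obtain
$$\operatorname{tr}\{\Lambda(G-H-HSG)\}=\Xi(\Lambda)+\Psi(\Lambda)+O(1),\tag{10}$$
where the remainder is bounded for every configuration and
$$\Psi(\Lambda)=n^{-1/2}\sum_{i\ne j}\sum_av_{ij}(a)\{V(\partial_{ij}^aQ)H\}_{ji}.$$
Moreover $|\Psi(\Lambda)|\lesssim n^{-3/2}\sum_{i,j}\|\mathbf e_j^\top V\|\lesssim\|\Lambda\|_F$.

From now on, $\eta=\eta(z)$ denotes one plus a sum of finitely many nonnegative fluctuation terms, each with second moment $O(1)$. Bounds involving $Q$ or $\widehat D$ are asserted on $\mathcal E$.

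*Step 3: the diagonal of $G$.* Averaging over diagonal sign matrices $\Lambda$ gives $\mathbb E\sum_k|\Xi(\mathbf e_k\mathbf e_k^\top)|^2\lesssim1$. Apply (10) to all constant diagonal $\Lambda$ with $\|\Lambda\|_F\le1$. By linearity of $\Xi$, the diagonal of $G-H-HSG$ has Euclidean norm $O(\eta)$.

Since $Q_{ii}=0$ and $H=z^{-1}+z^{-2}Q+z^{-2}Q^2H$, the spectral theorem gives
$$\sum_i|H_{ii}-1/z|\le r(Q),\qquad\|H-1/z\|_F^2\le r(Q).$$
Also $\|HSG\|_*\le\|u\|_1/3$ and $\|HSG\|_F\le\|u\|/3$. Absorbing these terms yields
$$\|u\|_1\lesssim n^{0.51}\eta,\qquad\|u\|\lesssim n^{0.26}\eta,\qquad\|H-1/z\|_F\le n^{0.26}.\tag{11}$$

*Step 4: the interaction term.* In $\Psi(I)$, replacing both factors $H$ by $1/z$ costs $O(\|H-1/z\|_F)$, by the same row and column norm bound as in Step 2. Expanding (4) to first order gives, for $k\ne i,j$,
$$\sum_av_{ij}(a)\,\partial_{ij}^aQ_{ki}=n^{-3/2}U[v_{ij},v_{ik},\mathbf y_{jk}]+O(n^{-5/2}).$$
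Therefore
$$\Psi(I)=\frac1{z^2n}\sum_{j\ne k}G_{jk}\,\omega_{jk}^\top\mathbf y_{jk}+O(n^{0.26}),\qquad\omega_{jk}(a)=\frac1n\sum_iU[v_{ij},v_{ik},\iota_a].$$
The vector $\omega_e$ is bounded. Changing $y_f$ changes it by $O(n^{-1})$ if $e\cap f\ne\emptyset$, and by $O(n^{-2})$ otherwise. We split $\mathbf y_{jk}=\pi_{jk}+\rho_{jk}$.

For the first part, let $\Lambda_{jk}=\omega_{jk}^\top\pi_{jk}/n$. This matrix is admissible, has zero diagonal, and satisfies $\|\Lambda\|_F\lesssim1$. By (10) and (11),
$$\operatorname{tr}(\Lambda G)=\operatorname{tr}\{\Lambda(H-1/z)\}+\operatorname{tr}(\Lambda HSG)+O(\eta)=O(n^{0.26}\eta).$$

For the second part, put $\psi_e=n^{-1}G_e\,\omega_e^\top\rho_e$. For $f\ne e$, we have $|\partial_f^a\psi_e|\lesssim n^{-1}|\partial_f^aG_e|+n^{-2}|G_e|$. Lemma 2(b) shows that $\sum_e\mathsf P_e\psi_e$ has second moment $O(1/n)$. By (9) and $\mathsf E_e\rho_e=0$,
$$\mathsf E_{jk}\psi_{jk}=n^{-3/2}\omega_{jk}^\top v_{jk}(G_{jj}G_{kk}+G_{jk}^2)+O(n^{-2}).$$
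Write $\tau=\tau(\Theta,v)$, so that $\sum_{j\ne k}\omega_{jk}^\top v_{jk}=n^2\tau$. The sum of these conditional means is $\sqrt n\,\tau z^{-2}+O(1+\|u\|_1/\sqrt n)$. Altogether,
$$\Psi(I)=\sqrt n\,\tau z^{-4}+O(n^{0.26}\eta).\tag{12}$$

*Step 5: the trace.* We have $\max_i|S_{ii}|\le\|u\|_1/n$ and $\operatorname{tr}S=\sum_jD_{jj}u_j$. Also $\sum_i|(GH)_{ii}-z^{-2}|\lesssim\sqrt n\|H-1/z\|_F+\|u\|_1$. Hence
$$\operatorname{tr}(HSG)=z^{-2}\sum_jD_{jj}u_j+O(n^{0.27}\eta^2).$$
Put $T(z)=\operatorname{tr}\{(I-D/z^2)G\}$. Taking $\Lambda=I$ in (10) and using (12), the terms $\sum_jD_{jj}u_j$ cancel:
$$T(z)=\operatorname{tr}H-z^{-3}\operatorname{tr}D+\sqrt n\,\tau z^{-4}+O(n^{0.27}\eta^2).\tag{13}$$
Define $\widehat T$ in the same way from $\widehat D$, and put $D_1=\widehat D-D$. The resolvent identity and $dG/dz=-G(I-D/z^2)G$ give
$$\widehat T-T=\frac d{dz}\frac{\operatorname{tr}(D_1G)}z+O(\|D_1\|_F^2),\qquad\frac{\operatorname{tr}(D_1G)}z=\frac{\operatorname{tr}D_1}{z^2}+O(n^{0.37}\eta).\tag{14}$$

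*Step 6: contour integration.* We have $\det(z-N)=\det(z^2-zX+\widehat D)$. Thus $N$ has no eigenvalue with $|\operatorname{Im}z|\ge2$, and logarithmic differentiation gives $\widehat T(z)=\operatorname{tr}(z-N)^{-1}-n/z$.

We may assume $|||g|||<\infty$. Integrate $g\widehat T/(2\pi i)$ counterclockwise around the strip $|\operatorname{Im}z|\le2$. Since $g(0)=0$, the result is $\operatorname{tr}g(N)$. The three main terms of (13) contribute $\sum_jg(\lambda_j)$, $0$ and $\sqrt n\,\tau$. Integrate the derivative in (14) by parts. Its main term contributes zero because $g''(0)=0$.

On the contour, Cauchy's estimate gives $|g|+|g'|\lesssim|||g|||(1+|z|)^{-2}$. On $\mathcal E$, the total error is therefore at most a constant times
$$n^{3/8}|||g|||\int\frac{\eta(z)^2}{(1+|z|)^2}\,|dz|.$$
Take expectations and divide by $\sqrt n$. ∎

### C. Proofs of the Upper Bounds

We use one fact in both constructions. We have $D_{ii}=\sum_j(\mathsf E_{ij}X_{ij}^2-Q_{ij}^2)$. Lemma 2(b), conditionally on the training edges, gives
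$$\mathbb E\sum_i\Big(\sum_j\mathsf P_{ij}X_{ij}^2\Big)^2\lesssim1.\tag{15}$$

**Upper bound in Theorem 1.** If $\Gamma>\log^2n$, use $\|\Theta\|_{\max}\le8b$. So assume $\Gamma\le\log^2n$.

*The pilot.* By (4), the odds $o$ of $\pi$ are those of $p$ multiplied by $e^{F(a)-F(a_0)}$. Since $\gamma(F(a))\le2b$, we have $\pi\in\mathcal C$ for every $Y$, for either choice of $\ell$.

The lemma of Johnson and Lindenstrauss (1984) maps $2n$ vectors of norm at most one into dimension $O(\delta^{-2}\log n)$, changing all inner products by at most $\delta$. Apply it to the normalized factors of $\ell(o(a))$ with $\delta\asymp\epsilon/\Gamma$, and round the images to a $\delta$-net. As $\ell(o)\mapsto P$ is Lipschitz on $\mathcal C$,
$$\log|\mathcal A_\epsilon|\lesssim n\Gamma^2\epsilon^{-2}\log^2n\le n\epsilon^{-2}\log^6n.$$
By Lemma 2(a) and a union bound, criterion (6) at $P=\pi$ is $O(\sqrt n\log^3n)$ with high probability. The same then holds at $P=\widehat\pi$. By the Chernoff bound, with high probability $|\Omega|\le n^{9/5}$ and
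$$n^{-1/5}|A|\lesssim|A\cap\Omega|+n\epsilon^{-2}\log^6n\quad\text{for all }\epsilon\text{ and }A\in\mathcal A_\epsilon.$$

Choose net points $P,P'$ within $\epsilon$ of $\widehat\pi,\pi$, and let $A$ be the corresponding set for the value $a$. It contains every $e$ with $\widehat\pi_e(a)-\pi_e(a)>5\epsilon$, and this difference exceeds $\epsilon$ throughout $A$. The two bounds on (6) give $|A\cap\Omega|\lesssim n\epsilon^{-4}\log^6n$. The opposite sign is handled in the same way. Put $\Delta_e=\|\widehat\pi_e-\pi_e\|$ and sum over dyadic $\epsilon$:
$$\sum_{e\in\Omega}\Delta_e^4\lesssim n\log^7n,\qquad\sum_e\Delta_e^4\lesssim n^{6/5}\log^7n.\tag{16}$$

*The geometric term.* For $e\notin\Omega$, the definition of the scores gives
$$\sqrt n\,Q_e=\kappa\frac{\pi_e(a_0)}{\widehat\pi_e(a_0)}\sum_{a\neq a_0}\varphi(a)\ell'(\widehat o_e(a))\{o_e(a)-\widehat o_e(a)\}=\kappa\,\varphi^\top\{\ell(o_e)-\ell(\widehat o_e)\}+O(\Delta_e^2).$$
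Let $Q_1$ have entries $\kappa n^{-1/2}\varphi^\top\{\ell(o_e)-\ell(\widehat o_e)\}$ on all pairs, and put $Q_2=Q-Q_1$. Since $\pi,\widehat\pi\in\mathcal C$, we have $\|Q_1\|_*\lesssim\Gamma\sqrt n$. By (16) and Cauchy–Schwarz,
$$\|Q_2\|_F^2\lesssim\frac1n\sum_e\Delta_e^4+\frac1n\sum_{e\in\Omega}\Delta_e^2\lesssim n^{0.41}.$$
By the Hoffman–Wielandt inequality, $\lambda_j=\lambda_j'+\lambda_j''$ with $\sum|\lambda_j'|=\|Q_1\|_*$ and $\sum(\lambda_j'')^2\le\|Q_2\|_F^2$. For each $j$, either $|\lambda_j|\le2|\lambda_j'|$ or $|\lambda_j|\le2|\lambda_j''|$. On the real line $|g_t(x)|\le\min(4|x|/t^2,x^2)$. Hence
$$r(Q)\lesssim\Gamma\sqrt n,\qquad\frac1{\sqrt n}\sum_j|g_t(\lambda_j)|\lesssim\frac\Gamma{t^2}+n^{-0.09}.$$

*Conclusion.* By (16), $\sum_i(\sum_jQ_{ij}^2)^2\le n\sum_{i,j}Q_{ij}^4\lesssim n^{1/5}\log^7n$. Together with (15), this shows that $\mathcal E$ holds with high probability. Since $\widehat\pi_e^\top\phi_e=0$, we have $\|v_e-\widehat v_e\|\lesssim\Delta_e$, and so $|\tau(\Theta,v)-\tau(\Theta,\widehat v)|\lesssim n^{-1/6}$. Lemma 1 and Markov's inequality now give, with high probability,
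$$|\widehat\tau_{g_t}-\tau(\Theta,\widehat v)|\lesssim\Gamma/\log^2n.$$
Finally,
$$\tau(\Theta,\widehat v)=\sum\theta_{a_1a_2a_3}w_{a_1a_2a_3}\varphi(a_1)\varphi(a_2)\varphi(a_3),$$
where the weights $w$ are symmetric and do not depend on $\varphi$. They are bounded above and away from zero, because only $o(n^3)$ triples meet $\Omega$. A binary cubic form is determined by its values at four pairwise non-proportional points, and one point suffices in one variable. So the system (7) has a uniformly bounded inverse, which proves the claim. ∎

The upper bound in Corollary 1 is the case $\ell=\log$ and $\Gamma=2(b+5C^2)$.

**Upper bound in Theorem 2.** With all operations entrywise, (4) reads
$$\pi(a)=p(a)\circ e^{F(a)}\circ\sum_{k\ge0}(-Z)^{\circ k},\qquad Z=\sum_{a'}p(a')\circ(e^{F(a')}-1).$$
Under Condition A2, $\gamma(Z)\le3b(e^{1/(10b)}-1)\le1/2$. Hence $\gamma(\pi(a))\le3b$ and $\|Q\|_*\lesssim\sqrt n$.

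Compare (8) at $\widehat\pi(a)$ and at $\pi(a)$, using Lemma 2(a). With high probability,
$$\|\widehat\pi(a)-\pi(a)\|\lesssim\sqrt n,\qquad\gamma(\widehat\pi(a))\lesssim1.$$
It follows that
$$\|(\widehat Q\circ\widehat Q-Q\circ Q)\mathbf 1\|\le\sqrt n\,\gamma(\widehat Q+Q)\,\|\widehat Q-Q\|\lesssim1.$$
Together with (15), this gives $\mathcal E$ with high probability. Lemma 1 and $|g_t(x)|\le4|x|/t^2$ then yield $|\widehat\tau_{g_t}-\tau(\Theta,v)|\lesssim\log^{-2}n$.

Let $\Sigma_{ij}$ be the covariance under $\pi_{ij}$ of the indicators of the values other than $a_0$. Its eigenvalues are bounded away from zero. We have
$$\tau(\Theta,v)=\langle\mathcal I\Theta,\varphi^{\otimes3}\rangle,\qquad\mathcal I=n^{-3}\sum_{i,j,k\text{ distinct}}\Sigma_{ij}\otimes\Sigma_{jk}\otimes\Sigma_{ki}.$$
The operator $\mathcal I$ is uniformly positive definite and preserves symmetric arrays. So the system built from $v$ has a bounded inverse. Since $\|\cdot\|_F^2\le\|\cdot\|\,\|\cdot\|_*$, we have $\|\widehat\pi(a)-\pi(a)\|_F^2\lesssim n^{3/2}$. Replacing $v$ by $\widehat v$ thus changes the coefficients by $O(n^{-1/4})$, and the claim follows. ∎

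**Upper bound in Theorem 3.** Write
$$g_t^+(x)=xt^{-4}k(t^2x)e^{-tx^2},\qquad k(y)=y^2(1+y)(\sin\sqrt y/\sqrt y)^6.$$
The function $k$ is bounded on $[-1,\infty)$ and negative on $(-\infty,-1)$. Thus $|g_t^+(x)|\lesssim|x|/t^4$ for $x\ge-t^{-2}$, and $g_t^+(x)\geq0$ for $x<-t^{-2}$. As in the preceding proof, $\|Q\|_*\lesssim\sqrt n$ and $\mathcal E$ holds with high probability.

Under $H_0$ we have $\tau=0$, and all but at most one eigenvalue of $Q$ are at least $-n^{-1/6}\ge-t^{-2}$. The exceptional eigenvalue contributes at most $n^{-1/2}|||g_t^+|||$. By Lemma 1, $|\widehat\tau_{g_t^+}|\lesssim t^{-4}$ with high probability.

Under $H_1$, $\tau=\theta n^{-3}\sum\sigma_{ij}^2\sigma_{jk}^2\sigma_{ki}^2\gtrsim\theta$. By Lemma 1, $\widehat\tau_{g_t^+}\ge\tau-O(t^{-4})$ with high probability. Choose first $c$ and then $c_1$ large enough. ∎

### D. Proofs of Theorem 4 and the Lower Bounds

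We need two lists of numbers whose power sums differ essentially only in the third power. Multiplicities must be integers, since each number will become one latent coordinate.

**Lemma 3.** *Let $I=[-1,1]$ if $\nu=2$ and $I=[0,1]$ if $\nu=4$. For $h>0$ and an integer $k\ge3$, there are finite multisets $\mathcal X_0,\mathcal X_1$ in $I$ such that*
$$\Big|\sum_{x\in\mathcal X_0}P(x)-\sum_{x\in\mathcal X_1}P(x)-\frac h6P'''(0)\Big|\le2k\,2^{-k}\sup_I|P'|$$
*for every polynomial $P$ of degree at most $k$ with $P(0)=0$. Together they have $O(hk^{\nu+2}+k^5)$ elements, whose absolute values sum to $O(hk^\nu+k^5)$.*

**Proof.** We use two standard facts. By the Hahn–Banach and Carathéodory theorems, a functional on a $k$-dimensional space of continuous functions on a compact set is a combination of at most $k+1$ point evaluations, with total absolute weight equal to its norm. By Markov's inequality for polynomials, $\sup_I|R'|\le2k^2\sup_I|R|$ whenever $\deg R\le k$.

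Write $P(x)=xR(x)$, so that $P'''(0)/6=R''(0)/2$. We have $|R''(0)|\le4k^\nu\sup_I|R|$. For $\nu=2$ this follows from Bernstein's inequality for the trigonometric polynomial $R(\sin s)$. For $\nu=4$ it follows by applying Markov's inequality twice.

Markov's inequality also shows that $\sup_I|R|$ is at most twice the supremum over $I'=\{x\in I:|x|\ge1/(4k^2)\}$. Hence
$$\frac h6P'''(0)=\sum_l\frac{hw_l}{x_l}P(x_l),\qquad x_l\in I',\quad\sum_l|w_l|\le4k^\nu.$$
Round each $hw_l/x_l$ toward zero. Place that many copies of $x_l$ in $\mathcal X_0$ or $\mathcal X_1$, according to its sign. This accounts for the terms $hk^{\nu+2}$ and $hk^\nu$. The remaining functional has norm $\delta\le2k$ with respect to $\sup_I|P'|$.

Represent this remainder as $\sum_l\mu_lP'(z_l)$ with $\sum|\mu_l|=\delta$, and put $q=8k^3$. Choose $z_l^+,z_l^-\in I$ with $z_l$ between them and $z_l^+-z_l^-=\mu_l/q$. Add $q$ copies of $z_l^+$ to $\mathcal X_0$ and $q$ copies of $z_l^-$ to $\mathcal X_1$. Since
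$$|q\{P(z_l^+)-P(z_l^-)\}-\mu_lP'(z_l)|\le\mu_l^2q^{-1}\sup_I|P''|,$$
the new remainder has norm at most $2k^2\delta^2/q\le\delta/2$. Repeating this $k$ times adds $O(k^5)$ elements and proves the lemma. ∎

**Proof of Theorem 4.** Write $\theta=\theta_n$ and $C=C_n$, so that $C=O(\log^2n)$. Use the constant scores $\varphi_0$. The interaction term in (1) is then $\theta\sqrt n\operatorname{tr}(X^3)/6$.

Let $L\ge1$ be an absolute constant, chosen in Step 2. Apply Lemma 3 with $h=8L^3\theta\sqrt n$ and $k=\lceil5\log n\rceil$. The lists have $O(\sqrt n\log^6n)$ elements.

Fix $s\in\{0,1\}$, and list $\mathcal X_s$ as $x_1,\dots,x_K$. For $\xi=(\xi_1,\dots,\xi_K)\in\mathbb R^{n\times K}$, put
$$B=\frac1{2L\sqrt n}\sum_lx_l\xi_l\xi_l^\top.$$
Let $\mathsf m_s$ be the measure on pairs $(\xi,Y)$ with density
$$\exp\Big\{\sum_{i<j}B_{ij}\varphi_0(y_{ij})+s\frac{\theta\sqrt n}6\operatorname{tr}X^3\Big\}$$
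with respect to standard Gaussian measure times counting measure.

Let $\mathcal G$ be the set of $\xi$ such that $\|\xi\|\le3\sqrt n$ and, for every $i$,
$$\frac1{L\sqrt n}\sum_l|x_l|\xi_{li}^2\le C^2,\qquad\max_{j\ne i}|B_{ij}|\le n^{-1/6},\qquad\sum_{j\ne i}B_{ij}^4\le(3C)^4.\tag{17}$$
Let $\mathcal Y$ be the set of $Y$ such that $\|X\|\le L$ and, for every $x\in\mathcal X_0\cup\mathcal X_1$, the off-diagonal entries of
$$\Sigma_x=\{I-xX/(2L)\}^{-1}$$
are at most $n^{-1/5}$ in absolute value.

Restrict $\mathsf m_s$ to $\{\xi\in\mathcal G\}$ and normalize. Its $\xi$-marginal is our prior. Given $\xi$, the network follows (1) with $p_{ij}(a)\propto e^{B_{ij}\varphi_0(a)}$ and $U=s\theta\varphi_0^{\otimes3}$.

*Step 1: the priors are supported on embeddings.* For $\nu=2$, take $\beta_i=0$, $d=0$, $\alpha_{il}=\{|x_l|/(L\sqrt n)\}^{1/2}\xi_{li}$, and let $J$ carry the signs of the $x_l$.

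For $\nu=4$, take $\alpha_i=0$ and $\beta_{il}=\{x_l/(2L\sqrt n)\}^{1/2}\xi_{li}$. Give each node one further coordinate of its own so that $\|\beta_i\|=C$, and take $d=2C^2$.

In both cases $d+m_{ij}=2B_{ij}$ for $i\ne j$, and the radius is at most $C$ by (17).

*Step 2: given $\xi\in\mathcal G$, we have $Y\in\mathcal Y$ with high probability.* Let $\mu(x)$ be the mean of $\varphi_0$ under the weights $e^{x\varphi_0(a)}$. This function is odd and 1-Lipschitz, and $|\mu(x)-\mu'(0)x|\lesssim|x|^3$. By (4),
$$\sqrt n\,Q_{ij}=\mu\big(B_{ij}+s\theta(X^2)_{ij}\big).\tag{18}$$
The off-diagonal part of $B$ has norm at most $9\sqrt n$. By (17) and Hölder's inequality, $\sum_{j\ne i}|B_{ij}|^3\le27C^3n^{1/4}$, so the cubic remainder has operator norm $o(\sqrt n)$. Also $\|X^2\|_F\le\sqrt n\|X\|$. Thus $\|Q\|\le10+\|X\|/2$ for large $n$.

By Lemma 2(a), $\|X-Q\|\le L_0$ with high probability, where $L_0$ is absolute. Hence $\|X\|\le L$ for $L=2(L_0+10)$.

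Next fix $x$ and $i\ne j$. Let $\Sigma_x^{(i)}$ be the analogue of $\Sigma_x$ with node $i$ removed. Block inversion gives
$$(\Sigma_x)_{ij}=\frac x{2L}(\Sigma_x)_{ii}\sum_{m\ne i}(W_{im}+Q_{im})(\Sigma_x^{(i)})_{mj}.$$
Condition on the edges not incident to $i$. If their matrix has norm at most $L$, the $j$th column of $\Sigma_x^{(i)}$ is a fixed vector of norm at most 2. By Lemma 2(a), the sum involving $W$ is then at most $n^{-1/4}$ in absolute value, except with probability $2e^{-c\sqrt n}$.

When $\|X\|\le L$, (17) and (18) bound the norm of row $i$ of $Q$ by $n^{-1/2}(3Cn^{1/4}+L^2)$. Both contributions are $o(n^{-1/5})$. A union bound over $x,i,j$ completes this step.

*Step 3: given $Y\in\mathcal Y$, we have $\xi\in\mathcal G$ with high probability.* Since
$$\sum_{i<j}B_{ij}\varphi_0(y_{ij})=\frac1{4L}\sum_lx_l\xi_l^\top X\xi_l,$$
under $\mathsf m_s$ the $\xi_l$ are conditionally independent $N(0,\Sigma_{x_l})$, with $\frac23I\preceq\Sigma_{x_l}\preceq2I$. As $K=o(n)$, the standard Gaussian norm bound gives $\|\xi\|\le3\sqrt n$ with high probability.

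We have $\mathbb E\exp(|x_l|\xi_{li}^2/8)\le e^{|x_l|/2}$. Therefore
$$\sum_l|x_l|\xi_{li}^2\le4\sum_l|x_l|+16\log n$$
except with probability $n^{-2}$. By Lemma 3, this gives the first inequality in (17) for a suitable absolute $c_3$.

Now condition also on values $(\xi_{li})_l$ that satisfy this inequality. The vector $(B_{ij})_{j\ne i}$ is Gaussian, with covariance at most $C^2n^{-1/2}I$ and mean
$$\frac1{2L\sqrt n}\sum_lx_l\xi_{li}^2\frac{(\Sigma_{x_l})_{ji}}{(\Sigma_{x_l})_{ii}}.$$
The mean has maximum norm at most $C^2n^{-1/5}$ and Euclidean norm at most $2C^2$, so its $\ell_4$ norm is $o(C)$. The centered part has expected $\ell_4$ norm at most $3^{1/4}C$. By Gaussian concentration, its $\ell_4$ norm is at most $2C$ and its maximum norm is $O(Cn^{-1/4}\sqrt{\log n})$, except with probability $O(n^{-2})$. A union bound over $i$ gives the rest of (17).

*Step 4: comparing the two laws.* By Steps 2 and 3, the normalized restrictions of $\mathsf m_s$ to $\{\xi\in\mathcal G\}$ and to $\{Y\in\mathcal Y\}$ are both within $o(1)$, in total variation, of its normalized restriction to their intersection. Integrating out $\xi$, the law of $Y$ under prior $s$ is therefore within $o(1)$ of the law proportional to
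$$1\{Y\in\mathcal Y\}\exp\Big\{s\frac{\theta\sqrt n}6\operatorname{tr}X^3\Big\}\prod_{x\in\mathcal X_s}\det\Big(I-\frac{xX}{2L}\Big)^{-1/2}.\tag{19}$$

For an eigenvalue $\lambda$ of $X$, let $P$ be the Taylor polynomial of degree $k$ of $x\mapsto-\log\{1-x\lambda/(2L)\}$. Since $|\lambda|\le L$, its error on $I$ is at most $2^{-k}$, and $\sup_I|P'|\le1$. Also $hP'''(0)/6=\theta\sqrt n\lambda^3/3$.

Apply Lemma 3 and sum over the eigenvalues. The logarithm of the product in (19) for $s=0$, minus that for $s=1$, equals
$$\frac{\theta\sqrt n}6\operatorname{tr}X^3+O(n^22^{-k}).$$
Thus the two weights (19) agree up to a factor $1+o(1)$, uniformly on $\mathcal Y$. This proves the theorem. ∎

**Lower bounds in Theorems 1–3 and Corollary 1.** On $\mathcal G$ we have $|B_{ij}|\le n^{-1/6}$, so $p_{ij}(a)\ge1/4$ for large $n$. Each probability, odds or log-odds has the form $w_0+w_1B_{ij}+O(B_{ij}^2)$, with $|w_0|\le1$ and $|w_1|\le2$. By (17), $\gamma(B)\le C^2/2$, and the remainder has row norms $O(C^2)$. All the matrices in Conditions A1 and A2 therefore have $\gamma\le2+O(C^2)$.

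Take $\nu=2$ and $\theta_n=c\,r_n$, where $r_n$ is the claimed rate and $c$ is a small constant. For large $n$, both priors are supported on the class in Theorem 1, Corollary 1 or Theorem 2, respectively. The two values of $\Theta$ differ by at least $\theta_n$ in the maximum norm. By Theorem 4, any estimator has error greater than $\theta_n/3$ with probability at least $1/2-o(1)$ under one of the two priors.

For Theorem 3, take $\nu=4$ and interaction strength $c_2\log^{-4}n$ with $c_2$ small. Condition A2 holds as above. Now $B$ is positive semidefinite with bounded diagonal. Under the first prior, the matrix in Condition A3 is $\mu'(0)(B-\operatorname{diag}B)$ plus a remainder of norm $O(n^{1/4})$. So Condition A3 holds, and Theorem 4 shows that every test has risk at least $1-o(1)$. ∎
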